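# Learning the Direction of Spillover along Fixed Networks in a Short Linear Panel without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a short dynamic panel with fixed effects reveals the direction of spillover between two groups, such as banks and firms. We assume time-invariant networks, strictly exogenous covariates, and serially independent sub-Gaussian shocks with well-conditioned covariances. With three periods after the initial one, and bounded coefficients and network operator norms, the data always determine the transition matrix multiplied by the inverse shock covariance. No rank, sparsity or stationarity condition is needed. Suppose further that shocks are independent across units, with variances specific to group and period, and that fixed effects, initial outcomes and covariates are polynomially bounded. Then the sign of the spillover along each network can be learned with finite-sample familywise error control. Up to a factor $\sqrt{\log n}$, the rate cannot be improved in general even if the fixed effects are known. Yet the coefficients themselves can be unidentified at any given panel length, and two periods do not suffice for the direction. We also give an explicit test without the logarithm, for independent groups whose sending side is non-explosive. For correlated shocks with constant covariance and no covariate effects, we find the minimax error exponent up to constants.

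**Key words.** Direction of Spillover; Networks; Fixed Effects; Dynamic Linear Panel Models; Weak Identification; Minimax Testing

**JEL Classification:** C12, C23, C31, C33

## 1. Introduction

Weak banks may harm the firms that they lend to, and weak firms may harm their banks. The two possibilities call for different policies, and the evidence for choosing between them is often a few years of data on one network. Possnig, Rotărescu and Song (2022), henceforth PRS, proposed a dynamic linear panel model for this problem. It includes both directions, several networks, unit fixed effects and cluster-specific time effects. They estimate it by instrumental variables after a Helmert transform, and then test each direction.

Their theory requires sparse networks and a rank condition on the instruments. The rank condition concerns the unknown dynamics and fixed effects, and it can fail on any network. Section 2.3 gives an example where firms affect banks, but all the Helmert moment conditions also hold at a parameter value with no spillover. Is this a failure of the method, or can the data be silent about the direction?

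In this paper, we show that the direction needs no rank condition. Let $A$ be the transition matrix of the outcomes, and $\Sigma_1$ the covariance matrix of the first-period shocks. Our main theorem says that three periods after the initial one determine $\Sigma_1^{-1}A$ up to a Frobenius error of order $\sqrt{\log n}$. It assumes bounded coefficients and network operator norms, serially independent sub-Gaussian shocks with well-conditioned covariances, and polynomially bounded fixed effects, initial outcomes and covariates. It permits dense networks, unit roots, cointegration and explosive roots.

Under the variance structure of PRS, multiplying by $\Sigma_1^{-1}$ only rescales the bank equation and the firm equation by two positive numbers. Hence *fixed effects can hide the scale of each equation, but not the signs or the relative sizes of its dynamic coefficients*. The loss of scale is real. For any panel length, there are two observationally equivalent specifications which disagree about which direction is stronger.

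We complement the main theorem in three ways. First, we give an explicit test of no spillover that removes the logarithm and allows hubs. It requires independence between bank and firm shocks, and its size control requires non-explosive own dynamics in the sending group. Second, when shocks may be correlated across groups with a constant covariance, we find the minimax error exponent up to constants, in the absence of covariate effects. Third, we show that the direction can be unidentified with two periods, or when shocks are both correlated across groups and heteroskedastic over time.

Throughout, networks are time-invariant, as in the application of PRS, and covariates are strictly exogenous. Both may depend on the fixed effects in any way. We do not cover networks or covariates that respond to past shocks, which PRS allow. Our constants are conservative, and we make no claim about numerical performance in small samples.

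**Literature Review**

Fixed-$T$ theory for dynamic network panels proceeds under identification and rank conditions. See Kuersteiner and Prucha (2020), PRS, and Bai and Chen (2026). Boot and Juodis (2026) test for peer effects in a static short panel with an unknown network. Their test is valid under weak instruments and draws its power from covariates. Our results guarantee power without a relevant instrument.

Quadratic moments carry information that lagged instruments miss (Ahn and Schmidt, 1995; Kuersteiner and Prucha, 2020; Chudik and Pesaran, 2022). Identification and slow rates near a unit root in the scalar model are studied by Kruiniger (2013), Alvarez and Arellano (2022), and Bun and Kleibergen (2022). Panel vector autoregressions with independent units are studied by Binder, Hsiao and Pesaran (2005) and Juodis (2018). Our examples of nonidentification are two-group relatives of the failures known in this literature. To our knowledge, the uniform identification of $\Sigma_1^{-1}A$ is new.

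Lee (2004) and Hayes and Levin (2024) show that dense networks slow the estimation of peer effects. The latter express this through the Frobenius norm of the network. Shalizi and Thomas (2011) explain how latent homophily can mimic contagion, which is the mechanism behind our lower bounds.

Our proofs borrow several ideas. Obtaining quadratic tests from a saddle point follows Goldenshluger, Juditsky and Nemirovski (2015) and Juditsky and Nemirovski (2016). Combining pairwise tests over a grid follows Le Cam (1973) and Birgé (1983). Chamberlain and Moreira (2009) connect minimax treatment of fixed effects with random effects. Our explicit test uses the form of noncausality due to Sims (1972).

Section 2 presents the model, Section 3 states the results, and Section 4 concludes. The Supplemental Note contains all proofs.

## 2. Spillover between Banks and Firms along Multiple Networks

### 2.1. The Model

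Units are banks ($B$) or firms ($F$), and each group is divided into clusters. In the model of PRS, an outcome depends on its own lag and on neighbors' averages of lagged outcomes, net of cluster means, along $L$ networks. It also depends on covariates, a fixed effect and a cluster-specific time effect.

Let $W^{FB}_\ell$ be the matrix that averages over each bank's firm neighbors in network $\ell$. Let the rows of $O_B$ be an orthonormal basis for the vectors on banks that sum to zero in every cluster, and define $O_F$ likewise. Put $G^{FB}_\ell=O_BW^{FB}_\ell O_F^\top$, and define $G^{BF}_\ell$, $G^{BB}_\ell$ and $G^{FF}_\ell$ similarly. Multiplying the model by $\operatorname{diag}(O_B,O_F)$ removes the cluster-specific time effects and gives

$$
y_t=Ay_{t-1}+X_t\gamma+v+\varepsilon_t,\qquad t=1,\dots,T, \tag{2.1}
$$

where $y_t=(y_{B,t}^\top,y_{F,t}^\top)^\top\in\mathbf R^n$, $n\ge2$, and

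$$
A=\begin{bmatrix}A_{BB}&A_{FB}\\ A_{BF}&A_{FF}\end{bmatrix}
=\begin{bmatrix}\alpha_BI+\sum_\ell\beta_{BB,\ell}G^{BB}_\ell&\sum_\ell\beta_{FB,\ell}G^{FB}_\ell\\[2pt] \sum_\ell\beta_{BF,\ell}G^{BF}_\ell&\alpha_FI+\sum_\ell\beta_{FF,\ell}G^{FF}_\ell\end{bmatrix}.
$$

The subscript $FB$ means "from firms to banks." The term $X_t\gamma$ stacks $X_{B,t}\gamma_B$ and $X_{F,t}\gamma_F$. We collect the coefficients of the two equations in $\theta=(\theta_B,\theta_F)\in\mathbf R^p$. Primes mark objects belonging to a second parameter value $\theta'$.

The researcher observes $y_0,\dots,y_T$, the covariates and the networks. We condition on the networks, the covariates, $y_0$ and the unobserved fixed effects $v$.

### 2.2. Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Fix a known $\kappa\ge2$. The positive constants $c,C$ depend only on $(\kappa,T,p)$ and may change from line to line.

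**Assumption 2.1.** We have $\varepsilon_t=\Gamma_t\eta_t$, where $\Gamma_t$ is nonrandom and possibly rectangular. The entries $\eta$ of $\eta_1,\dots,\eta_T$ are independent, with mean zero, variance one and $\mathbf E\exp(\eta^2/\kappa^2)\le2$. The eigenvalues of $\Sigma_t=\Gamma_t\Gamma_t^\top$ lie in $[1/\kappa,\kappa]$.

**Assumption 2.2.** The parameter lies in a known set $\Theta\subset[-\kappa,\kappa]^p$, and every network matrix $G$ satisfies $\|G\|\le\kappa$.

The bound on $G$ holds if the column sums of the averaging matrix are at most $\kappa^2$. It places no limit on the number of neighbors.

The sequence $(\Sigma_1,\dots,\Sigma_T)$ is unknown. It belongs to a known nonempty compact convex set $\mathcal C$ of sequences obeying the eigenvalue bounds. Three choices are of particular interest.

- $\mathcal C_{\rm grp}$: $\Sigma_t=\operatorname{diag}(\sigma^2_{B,t}I,\sigma^2_{F,t}I)$. This is the variance structure of PRS.
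- $\mathcal C_{\rm blk}$: $\Sigma_t=\operatorname{diag}(\Sigma_{B,t},\Sigma_{F,t})$. This allows unit-specific variances and correlation within each group.
- $\mathcal C_{\rm const}$: $\Sigma_1=\dots=\Sigma_T$. This allows correlation between bank and firm shocks.

### 2.3. An Example Where the Rank Condition Fails

Take $L=1$, $\alpha_B=1$, $\beta_{FB}\ne0$ and $y_0=v=0$. Set $\gamma$ and the other network coefficients to zero. At the false values $\alpha_B'=\alpha_F$ and $\beta_{FB}'=0$, the differenced bank residual is

$$
\Delta y_{B,t+1}-\alpha_F\Delta y_{B,t}=\beta_{FB}G^{FB}\varepsilon_{F,t}+\varepsilon_{B,t+1}-\alpha_F\varepsilon_{B,t}.
$$

It has mean zero given $y_0,\dots,y_{t-1}$. The Helmert residuals of Arellano and Bover (1995) are linear combinations of this difference and later ones. So all the moment conditions of PRS hold at a point without spillover, whatever the network and however large $\beta_{FB}$ is.

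## 3. Inference on the Direction of Spillover

### 3.1. What Three Periods Always Reveal

Define the minimax testing error

$$
\mathsf{Err}(\theta,\theta')=\inf_\psi\Big[\sup P_{\theta'}\{\psi=1\}+\sup P_\theta\{\psi=0\}\Big].
$$

The infimum is over all tests. Each supremum is over all $v\in\mathbf R^n$ and all shocks satisfying Assumption 2.1 with covariances in $\mathcal C$. Define also

$$
d(\theta,\theta')=\min_{(\Sigma_t),(\Sigma_t')\in\mathcal C}\big\|\Sigma_1^{-1}A-(\Sigma_1')^{-1}A'\big\|_F .
$$

**Theorem 3.1.** *Suppose that $T\ge3$ and Assumptions 2.1–2.2 hold.*

*(i) For all $\theta,\theta'\in\Theta$, $\ \mathsf{Err}(\theta,\theta')\le8\exp\{-c\,d(\theta,\theta')^2\}$.*

*(ii) Suppose also that $\|y_0\|$, $\|v\|$ and each $\|X_t\|$ are at most $n^\kappa$. For each $\alpha\in(0,1)$ there is a confidence set $\hat\Theta\subset\Theta$ such that, under every such specification, with probability at least $1-\alpha$,*

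$$
\theta\in\hat\Theta\quad\text{and}\quad\sup_{\theta'\in\hat\Theta}d(\theta,\theta')\le C\sqrt{\log(n/\alpha)}. \tag{3.1}
$$

*(iii) Suppose it is known that $\gamma=\gamma'=0$, $y_0=v=0$ and $\varepsilon_t\sim N(0,I)$. Even then, the two error probabilities of any test between $\theta$ and $\theta'$ sum to at least $1-C\|A-A'\|_F$.*

The matrix $\Sigma_t^{-1}A$ multiplies the product of $y_t$ and $y_{t-1}$ in the Gaussian log-likelihood. Integrating out correlated fixed effects creates further products of this kind. The theorem says that three periods always separate the two sources, although they need not separate $A$ from the covariances.

The tests in (i) are quadratic polynomials in the outcomes. The set $\hat\Theta$ consists of the cells of a grid on $\Theta$ that win all their pairwise tests.

### 3.2. Signs along Multiple Networks

Let $\theta_k$ be any of the coefficients in $A$. Let $g_k$ be the Frobenius distance from the matrix that it multiplies to the span of the other matrices in the same block of $A$. Thus $g_k$ can be computed from the networks before any outcome is seen.

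We declare $\theta_k$ positive if $\hat\Theta$ is nonempty and $\theta_k'>0$ for every $\theta'\in\hat\Theta$. We declare it negative by the mirror rule.

**Corollary 3.1.** *Under the conditions of Theorem 3.1(ii), let $\mathcal C=\mathcal C_{\rm grp}$. With probability at least $1-\alpha$, the following statements hold together.*

*(i) For every $\theta'\in\hat\Theta$ there is $\lambda_B\in[\kappa^{-2},\kappa^2]$ such that every coefficient $\theta_k$ in the bank rows of $A$ satisfies*

$$
g_k\,|\theta_k'-\lambda_B\theta_k|\le C\sqrt{\log(n/\alpha)}.
$$

*The same holds for the firm rows, with a factor $\lambda_F$.*

*(ii) No declaration is false, and a sign is declared for every coefficient with $g_k|\theta_k|\ge C\sqrt{\log(n/\alpha)}$.*

*If $L=1$ and $\mathcal C=\mathcal C_{\rm blk}$, statement (ii) still holds for $\beta_{FB}$ and $\beta_{BF}$.*

The threshold is optimal up to the logarithm. One can remove $\theta_k$ and adjust the other coefficients in its block so that $A$ moves by exactly $g_k|\theta_k|$. If both parameter values lie in $\Theta$ and this distance is small, Theorem 3.1(iii) shows that they cannot be told apart in its setting.

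When $L=1$, the quantity for $\beta_{FB}$ is $g=\|G^{FB}\|_F$. Let $d_i$ be the number of firm neighbors of bank $i$, and $\bar c$ the number of clusters. Then

$$
\sum_{i:d_i>0}\frac1{d_i}-\bar c\,\|W^{FB}\|^2\ \le\ g^2\ \le\ \sum_{i:d_i>0}\frac1{d_i}.
$$

PRS saw in simulations that power falls as the network becomes denser. This sum measures the loss, and no procedure avoids it in the worst case.

### 3.3. An Explicit Test That Allows Hubs

We now test $H_0:A_{FB}=0$ without Assumption 2.2. For trial values $\theta_B$ and $\theta_F$, write $S=A_{FB}(\theta_B)$ and form the residuals

$$
\begin{aligned}
r_B&=\Delta y_{B,3}-A_{BB}\Delta y_{B,2}-S\Delta y_{F,2}-\Delta X_{B,3}\gamma_B,\\
r_F&=\Delta y_{F,2}-A_{FF}\Delta y_{F,1}-A_{BF}\Delta y_{B,1}-\Delta X_{F,2}\gamma_F.
\end{aligned}
$$

With $a=1/(3\kappa^2)$, define

$$
\mathcal T=\sup_{\theta_B:\,S\ne0}\ \inf_{\theta_F}\ \frac{r_B^\top Sr_F+a\big(\|Sr_F\|^2+\|S\|_F^2\big)}{\|Sr_F\|+\|S^\top r_B\|+\|S^\top S\|_F}. \tag{3.2}
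$$

The trial values range over the whole Euclidean space. Under $H_0$, at the true $\theta_F$, the vector $Sr_F$ is independent of the bank outcomes and positively correlated with the spillover regressor. This pushes $r_B^\top Sr_F$ down for every $S\neq0$. Under the alternative, at the true $\theta_B$, this product is centered at zero for every $\theta_F$.

The positive correlation comes from a non-explosiveness condition on the true firm dynamics:

$$
\|A_{FF}\|\le\kappa\quad\text{and}\quad x^\top(I-A_{FF})\Sigma_{F,1}x\ge0\ \text{ for all }x. \tag{3.3}
$$

It holds if $A_{FF}=\alpha_FI$ with $|\alpha_F|\le1$. It also holds if $\Sigma_{F,1}$ is a multiple of $I$ and $\|A_{FF}\|\le1$. Unit roots are included.

**Theorem 3.2.** *Suppose that $T\ge3$ and Assumption 2.1 holds with block diagonal $\Gamma_t$, so that bank and firm shocks are independent. There is a constant $C_0$ such that, for each $\alpha\in(0,1)$, the following statements hold.*

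*(i) If $A_{FB}=0$ and (3.3) holds, then $P\{\mathcal T>C_0/\alpha\}\le\alpha$.*

*(ii) If $\|A_{FB}\|_F\ge C\alpha^{-2}(1+\|A_{FB}\|)$, then $P\{\mathcal T>C_0/\alpha\}\ge1-\alpha$.*

No further bound is imposed on the networks, the reverse spillover, the covariates, $y_0$ or $v$. Hubs are allowed in (ii) as long as the largest singular value of $A_{FB}$ is a small fraction of its Frobenius norm. Exchanging the groups gives a test of the other direction. Running both at level $\alpha/2$ controls the familywise error rate, provided that (3.3) and its bank analogue hold.

### 3.4. Extension: Correlated Shocks

A bank and its borrowers may be hit by the same shock. Suppose that the covariance is constant over time. Put $D=A-A'$ and

$$
d_*(\theta,\theta')=\min_{\Sigma,\Sigma'\in\mathcal C}\|D\Sigma-(\Sigma-\Sigma')\|_F+\|D(I-A)\|_F+\|DD^\top\|_F .
$$

**Theorem 3.3.** *Suppose that $T\ge3$, Assumptions 2.1–2.2 hold, and $\mathcal C\subset\mathcal C_{\rm const}$. Then parts (i) and (ii) of Theorem 3.1 hold with $d_*$ in place of $d$. If $\gamma=\gamma'=0$, then also*

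$$
\mathsf{Err}(\theta,\theta')\ge\max\Big\{\tfrac12e^{-Cd_*(\theta,\theta')^2},\ 1-Cd_*(\theta,\theta')\Big\}.
$$

So, without covariate effects, two specifications can be distinguished consistently if and only if $d_*\to\infty$. A change in the dynamics stays hidden only if a change in the shock covariance can absorb it, it acts on persistent directions, and it is small at second order. For $A=\rho I$ the formula gives the known $n^{-1/4}$ rate at $\rho=1$.

Consider now a reciprocal network: $L=1$, $G^{FB}=G$ and $G^{BF}=G^\top$. Let $\theta^{(b)}$ have $\alpha_B=\alpha_F=\rho$, $\beta_{FB}=\beta_{BF}=b$, and all other coefficients zero. Put

$$
\omega=|1-\rho|\,b\|G\|_F+b^2\|GG^\top\|_F.
$$

**Corollary 3.2.** *Under the conditions of Theorem 3.3, let $\mathcal C=\mathcal C_{\rm const}$, $b>0$, $b\|G\|\le1/2$ and $\theta^{(b)},\theta^{(0)}\in\Theta$. Then $d_*(\theta^{(b)},\theta^{(0)})\le3\omega$, and $d_*(\theta^{(b)},\theta')\ge\omega/3$ for every $\theta'\in\Theta$ with $\beta_{FB}'\le0$.*

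For example, let each group form one cluster and let every unit have $\bar d\le n/4$ partners. Suppose that $\|G\|=O(\bar d^{-1/2})$, as in a good expander. Then $\|G\|_F^2\asymp n/\bar d$ and $\|GG^\top\|_F\asymp\sqrt n/\bar d$. Take $\rho=1$, $b$ fixed and $\sqrt n\ll\bar d\ll n$. If bank and firm shocks are known to be independent, Theorem 3.2 detects the spillover consistently. If they may be correlated, no test does asymptotically better than a coin toss in the worst case.

### 3.5. What Cannot Be Learned

Keep the reciprocal network. Let $y_0=0$ and $\gamma=0$, with Gaussian shocks and no spillover within groups. List the coefficients as $(\alpha_B,\beta_{FB},\beta_{BF},\alpha_F)$. Call two coefficient vectors *equivalent* if suitable shock covariances and Gaussian distributions of $v$ give them the same distribution of $(y_1,\dots,y_T)$.

**Theorem 3.4.** *Let $\kappa$ be sufficiently large, depending on $T$.*

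*(i) If $T=2$, $b>0$ and $b\|G\|\le1/8$, then $(\frac14,b,0,0)$ and $(0,0,b,\frac14)$ are equivalent, with covariances in $\mathcal C_{\rm grp}$.*

*(ii) If banks and firms are matched one to one, so that $G=I$, then for any $T$ the vectors $\frac1{21}(20,8,2,5)$ and $\frac1{21}(5,2,8,20)$ are equivalent, with covariances in $\mathcal C_{\rm grp}$.*

*(iii) Both vectors in (ii) are equivalent to $(1,0,0,1)$ with shocks that are correlated across groups and have time-varying covariances.*

By (i), two periods cannot distinguish "only firms affect banks" from "only banks affect firms." So the requirement $T\ge3$ in Theorems 3.1 and 3.2 is sharp. By (ii), the scale factors in Corollary 3.1 cannot be removed. Both signs are learned in that example, but either direction may be four times as strong as the other. By (iii), any conclusion about direction needs some restriction on the shock covariances.

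The lower bounds in this section also apply to the untransformed outcomes. Adding any path of cluster-constant vectors to those outcomes in periods $1,\dots,T$ only changes the cluster-specific time effects. Give this path an independent Gaussian distribution with variance tending to infinity. In total variation, the cluster means then become independent of the transformed data, with the same distribution under both hypotheses.

## 4. Conclusion

The direction of spillover is easier to learn than its size. In the model studied here, with fixed networks and the variance structure of PRS, three periods reveal signs at a nearly optimal rate even when the instruments are irrelevant and the coefficients are unidentified. The assumption that deserves scrutiny in applications is the one on the correlation between bank and firm shocks. It remains open whether the logarithm in (3.1) can be removed, and whether similar guarantees hold when links respond to past shocks.

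## References

Ahn, S. C., and P. Schmidt (1995): "Efficient Estimation of Models for Dynamic Panel Data," *Journal of Econometrics*, 68.

Alvarez, J., and M. Arellano (2022): "Robust Likelihood Estimation of Dynamic Panel Data Models," *Journal of Econometrics*, 226.

Arellano, M., and O. Bover (1995): "Another Look at the Instrumental Variable Estimation of Error-Components Models," *Journal of Econometrics*, 68.

Bai, J., and J. C. Chen (2026): "Fixed-$T$ Dynamic Spatial Panel Model with Common Shocks," arXiv:2608.22499.

Binder, M., C. Hsiao, and M. H. Pesaran (2005): "Estimation and Inference in Short Panel Vector Autoregressions with Unit Roots and Cointegration," *Econometric Theory*, 21.

Birgé, L. (1983): "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65.

Boot, T., and A. Juodis (2026): "Testing for Peer Effects in Short Panels without Identifying the Network Structure," arXiv:2610.31106.

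Bun, M. J. G., and F. Kleibergen (2022): "Identification Robust Inference for Moments-Based Analysis of Linear Dynamic Panel Data Models," *Econometric Theory*, 38.

Chamberlain, G., and M. J. Moreira (2009): "Decision Theory Applied to a Linear Panel Data Model," *Econometrica*, 77.

Chudik, A., and M. H. Pesaran (2022): "An Augmented Anderson–Hsiao Estimator for Dynamic Short-$T$ Panels," *Econometric Reviews*, 41.

Goldenshluger, A., A. Juditsky, and A. Nemirovski (2015): "Hypothesis Testing by Convex Optimization," *Electronic Journal of Statistics*, 9.

Hayes, A., and K. Levin (2024): "Minimax Rates for the Linear-in-Means Model Reveal an Identifiability-Estimability Gap," arXiv:2410.10772.

Juditsky, A., and A. Nemirovski (2016): "Hypothesis Testing via Affine Detectors," *Electronic Journal of Statistics*, 10.

Juodis, A. (2018): "First Difference Transformation in Panel VAR Models: Robustness, Estimation, and Inference," *Econometric Reviews*, 37.

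Kruiniger, H. (2013): "Quasi ML Estimation of the Panel AR(1) Model with Arbitrary Initial Conditions," *Journal of Econometrics*, 173.

Kuersteiner, G. M., and I. R. Prucha (2020): "Dynamic Spatial Panel Models: Networks, Common Shocks, and Sequential Exogeneity," *Econometrica*, 88.

Le Cam, L. (1973): "Convergence of Estimates under Dimensionality Restrictions," *Annals of Statistics*, 1.

Lee, L.-F. (2004): "Asymptotic Distributions of Quasi-Maximum Likelihood Estimators for Spatial Autoregressive Models," *Econometrica*, 72.

Possnig, C., A. Rotărescu, and K. Song (2022): "Estimating Dynamic Spillover Effects along Multiple Networks in a Linear Panel Model," arXiv:2211.08995.

Rudelson, M., and R. Vershynin (2013): "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18.

Shalizi, C. R., and A. C. Thomas (2011): "Homophily and Contagion Are Generically Confounded in Observational Social Network Studies," *Sociological Methods & Research*, 40.

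Sims, C. A. (1972): "Money, Income, and Causality," *American Economic Review*, 62.

Sion, M. (1958): "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.

# Supplemental Note

## Mathematical Proofs

We first reduce testing with arbitrary fixed effects to a comparison of Gaussian random effects models (Lemmas S.1–S.2). We then bound the divergence between those models (Lemmas S.3–S.6), and finally prove the theorems. In the lemmas, $T\ge3$ and Assumptions 2.1–2.2 hold. A matrix is called *bounded* if its operator norm is at most $C$.

We use three standard results.

- For $\eta$ as in Assumption 2.1, the Hoeffding and Hanson–Wright inequalities (see Rudelson and Vershynin, 2013) give
$$P\{|z^\top\eta|\ge u\}\le2e^{-cu^2/\|z\|^2},\qquad P\{|\eta^\top Z\eta-\operatorname{tr}Z|\ge u\}\le2e^{-c\min\{u^2/\|Z\|_F^2,\ u/\|Z\|\}}.$$
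- The errors of any test between $P$ and $P'$ sum to at least $\max\{\frac12e^{-\mathrm{KL}},\,1-\sqrt{\mathrm{KL}/2}\}$, where $\mathrm{KL}=\mathrm{KL}(P\|P')$ is the Kullback–Leibler divergence (Tsybakov, 2009, Chapter 2).
- Let a continuous function be concave in its first argument on a convex set, and affine in its second on a compact convex set. Then the supremum over the first and the minimum over the second can be exchanged (Sion, 1958).

Stack the outcomes as $Y=\Phi_\theta(c_\theta+\mathbf 1\otimes v+\varepsilon)$. Here $\Phi_\theta$ is block lower triangular with blocks $A^{t-s}$, and $c_\theta$ stacks $Ay_0+X_1\gamma,X_2\gamma,\dots,X_T\gamma$. Both $\Phi_\theta$ and its inverse are bounded. So there is a constant $\nu\in(0,1)$ such that, for fixed $v$, the eigenvalues of $\operatorname{Var}(Y)$ lie in $[\nu,1/\nu]$.

Let $\mathcal G(\theta)$ be the set of distributions of $Y$ obtained from Gaussian shocks with covariances in $\mathcal C$ and an independent $v\sim N(m,V)$. The mean $m$ and the matrix $V\succeq0$ are arbitrary. Every such distribution has covariance at least $\nu I$. Define

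$$
J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P),\qquad
\mathcal J(\theta,\theta')=\inf_{P\in\mathcal G(\theta),\,P'\in\mathcal G(\theta')}J(P,P').
$$

For $P=N(\mu,\Xi)$ and $P'=N(\mu',\Xi')$, write $\Pi=\Xi^{-1}$, $\Pi'=(\Xi')^{-1}$ and $E=\Xi-\Xi'$. Then $\Pi'-\Pi=\Pi'E\Pi$ and

$$
2J=\operatorname{tr}(\Pi E\Pi'E)+(\mu-\mu')^\top(\Pi+\Pi')(\mu-\mu'). \tag{S.1}
$$

Hence, if both covariances are at least $cI$,

$$
\|\Pi-\Pi'\|_F^2\le CJ,\qquad\text{and}\qquad J\le C\|E\|_F^2\ \text{ when }\mu=\mu'. \tag{S.2}
$$

If they are also at most $CI$, then

$$
\mathrm{KL}(P\|P')\ge c\big(\|E\|_F^2+\|\mu-\mu'\|^2\big), \tag{S.3}
$$

because $x-1-\log x\ge c(x-1)^2$ on a fixed compact subinterval of $(0,\infty)$.

**Lemma S.1.** *Let $h=\nu\mathcal J(\theta,\theta')/64$. There is a polynomial $\varphi$ of degree at most two, with Hessian of operator norm at most one, such that*

$$
\mathbf E_\theta\big[\varphi(Y)-\|\nabla\varphi(Y)\|^2\big]\ge h,\qquad
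\mathbf E_{\theta'}\big[\varphi(Y)+\|\nabla\varphi(Y)\|^2\big]\le-h,
$$

*for all fixed effects and all shocks with covariances in $\mathcal C$.*

**Proof:** If $h=0$, take $\varphi=0$. Suppose that $h>0$. The expectations depend only on the first two moments of $Y$, so it suffices to treat $P\in\mathcal G(\theta)$ and $P'\in\mathcal G(\theta')$. For $\varphi(y)=\frac12y^\top Qy+z^\top y$ with $Q$ symmetric and $\|Q\|\le1$, put

$$
H(\varphi;P,P')=\mathbf E_P\big[\varphi-\|\nabla\varphi\|^2\big]-\mathbf E_{P'}\big[\varphi+\|\nabla\varphi\|^2\big].
$$

Fix a pair and let $f=\log(dP/dP')$. Then $\mathbf E_Pf-\mathbf E_{P'}f=J$ and $\nabla f(y)=(\Pi'-\Pi)(y-\mu)+\Pi'(\mu-\mu')$. By (S.1) and $\|\Pi'\|\le1/\nu$,

$$
\mathbf E_P\|\nabla f\|^2=\operatorname{tr}(\Pi'E\Pi E\Pi')+\|\Pi'(\mu-\mu')\|^2\le2J/\nu.
$$

The same bound holds under $P'$. The polynomial $\nu f/8$, with its constant dropped, has Hessian norm at most $1/8$. It gives $H\ge\nu J/8-\nu J/16\ge4h$.

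Next, $H$ is concave in $\varphi$ and affine in the moments $(\mathbf EY,\mathbf EYY^\top)$ of $P$ and $P'$. The moments of $\mathcal G(\theta)$ form a convex set. Indeed, they are an affine image of the convex set of triples $(m,N,(\Sigma_t))$ with $N=\mathbf Evv^\top\succeq mm^\top$ and $(\Sigma_t)\in\mathcal C$.

Given finitely many pairs, any convex combination of their moments therefore comes from another pair. Sion's theorem, applied to the weights of the combination, gives $\sup_\varphi\min_iH(\varphi;P_i,P_i')\ge4h$. So the sets $\{\varphi:H(\varphi;P,P')\ge2h\}$ have the finite intersection property.

Each of these sets is compact, since $\|Q\|\le1$ and $H\to-\infty$ as $\|z\|\to\infty$, uniformly in $Q$. Hence one $\varphi$ satisfies $H\ge2h$ for all pairs. Adding a suitable constant to it gives the result. ∎

**Lemma S.2.** *Let $Y$ follow (2.1) with fixed $v$. Let $\varphi$ have degree at most two and Hessian norm at most one. If $\mathbf E\varphi(Y)\ge\frac14\mathbf E\|\nabla\varphi(Y)\|^2+x$ with $x\ge0$, then $P\{\varphi(Y)\le0\}\le4e^{-cx}$.*

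**Proof:** Write $Y=\mu+\Lambda\eta$ with $\Lambda$ bounded, and let $Q$ be the Hessian. Then

$$
s:=\mathbf E\|\nabla\varphi(Y)\|^2\ge\|\nabla\varphi(\mu)\|^2+\nu\|Q\|_F^2,
$$

$$
\varphi(Y)-\mathbf E\varphi(Y)=\nabla\varphi(\mu)^\top\Lambda\eta+\tfrac12\big(\eta^\top\Lambda^\top Q\Lambda\eta-\operatorname{tr}\Lambda^\top Q\Lambda\big).
$$

By the two tail inequalities, a deviation of size $u$ has probability at most $4\exp(-c\min\{u^2/s,u\})$. Take $u=s/4+x$, for which $u^2/s\ge u/4\ge x/4$. ∎

Now fix $P\in\mathcal G(\theta)$ and $P'\in\mathcal G(\theta')$, and let $J=J(P,P')$. Write $Z\approx Z'$ if $\|Z-Z'\|_F\le C\sqrt J$. This relation is preserved by addition, transposition, and multiplication by bounded matrices.

Under $P$, let $m_t$ and $V_t$ be the mean and covariance of $v$ given $y_1,\dots,y_t$, with $m_0=m$ and $V_0=V$. Gaussian conditioning gives

$$
\begin{gathered}
e_t=y_t-Ay_{t-1}-X_t\gamma-m_{t-1},\qquad \Omega_t=V_{t-1}+\Sigma_t,\qquad K_t=I-\Sigma_t\Omega_t^{-1},\\
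m_t=m_{t-1}+K_te_t,\qquad V_t=\Sigma_t-\Sigma_t\Omega_t^{-1}\Sigma_t .
\end{gathered} \tag{S.4}
$$

The innovations $e_t$ are independent $N(0,\Omega_t)$ under $P$. Primed objects are defined in the same way from $P'$.

All $\Omega_t^{-1}$ and $K_t$ are bounded. For $t\ge2$, $\Omega_t$ is bounded too, since $V_{t-1}\preceq\Sigma_{t-1}$. The matrices $V$ and $\Omega_1$ need not be bounded. Abbreviate

$$
D=A-A',\quad \Sigma=\Sigma_1,\quad \Sigma'=\Sigma_1',\quad R=\Omega_1^{-1},\quad R'=(\Omega_1')^{-1},\quad M=\Sigma-\Sigma',\quad M_2=\Sigma_2-\Sigma_2'.
$$

**Lemma S.3.** *We have $R\approx R'$, and*

$$
D\approx K_1'-K_1\approx MR, \tag{S.5}
$$
$$
D\Omega_2\approx M_2, \tag{S.6}
$$
$$
D(A-\Sigma R)\approx0, \tag{S.7}
$$
$$
M_2+M\approx MR\Sigma+\Sigma'R'M. \tag{S.8}
$$

**Proof:** The two distributions of $y_1$ have covariances $\Omega_1,\Omega_1'$ and symmetrized divergence at most $J$. So (S.2) gives $R\approx R'$.

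The conditional means of $y_t$ given the past differ by

$$
\delta_t=e_t'-e_t=Dy_{t-1}+X_t(\gamma-\gamma')+m_{t-1}-m_{t-1}'.
$$

By the chain rule for $\mathrm{KL}$ and (S.3), we have $\Omega_2\approx\Omega_2'$ and $\mathbf E_P\|\delta_t\|^2\le CJ$ for $t=2,3$.

By (S.4), $y_2-y_1=e_2+(A-\Sigma R)e_1+\text{const}$. Hence

$$
\begin{aligned}
\delta_2&=(D+K_1-K_1')e_1+\text{const},\\
\delta_3-(I-K_2')\delta_2&=D(y_2-y_1)+(K_2-K_2')e_2+\text{const}\\
&=(D+K_2-K_2')e_2+D(A-\Sigma R)e_1+\text{const}.
\end{aligned}
$$

Both left sides have second moment at most $CJ$. The vectors $e_1,e_2$ are independent and centered, with covariances at least $I/\kappa$. So each of the three matrix coefficients is $\approx0$. This gives (S.5)–(S.7), because $K_1'-K_1=\Sigma R-\Sigma'R'\approx MR$ and likewise $K_2'-K_2\approx M_2\Omega_2^{-1}$.

Finally, $\Omega_2=\Sigma_2+\Sigma-\Sigma R\Sigma$. Thus $\Omega_2\approx\Omega_2'$ and $R\approx R'$ give

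$$
M_2+M\approx\Sigma R\Sigma-\Sigma'R\Sigma'=MR\Sigma+\Sigma'RM,
$$

which implies (S.8). ∎

The next lemma is the key step.

**Lemma S.4.** *We have $\Sigma^{-1}A\approx(\Sigma')^{-1}A'$. Consequently, $\mathcal J(\theta,\theta')\ge c\,d(\theta,\theta')^2$.*

**Proof:** The matrices $M$ and $M_2$ are symmetric. Transposing (S.6) and (S.5) gives $M_2\approx\Omega_2D^\top\approx\Omega_2R'M$. Substitute this and $MR\approx D$ into (S.8) to obtain

$$
UM\approx D\Sigma,\qquad\text{where }U=I+(\Omega_2-\Sigma')R'=(V'+\Omega_2)R'.
$$

Since $V'\succeq0$ and $\Omega_2\succeq I/\kappa$, the inverse

$$
U^{-1}=(V'+\Sigma')(V'+\Omega_2)^{-1}=I+(\Sigma'-\Omega_2)(V'+\Omega_2)^{-1}
$$

is bounded, however large or degenerate $V'$ is. Hence $M\Sigma^{-1}\approx U^{-1}D$.

Multiply on the right by the bounded matrix $A-\Sigma R$ and use (S.7). We get $M\Sigma^{-1}A\approx MR\approx D$, that is,

$$
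A-\Sigma'\Sigma^{-1}A\approx A-A'.
$$

Cancel $A$ and multiply on the left by $(\Sigma')^{-1}$. Taking the infimum over $(P,P')$ gives the last claim. ∎

**Lemma S.5.** *If $\mathcal C\subset\mathcal C_{\rm const}$, then $\mathcal J(\theta,\theta')\ge c\,d_*(\theta,\theta')^2$.*

**Proof:** Here $M_2=M$, so (S.8) reads $MK_1^\top+K_1'M\approx0$. Let $N=I-\Sigma^{1/2}R\Sigma^{1/2}$ and define $N'$ likewise. Both are positive semidefinite, since $\Omega_1\succeq\Sigma$ and $\Omega_1'\succeq\Sigma'$.

With $Z=(\Sigma')^{-1/2}M\Sigma^{-1/2}$, the relation becomes $ZN+N'Z\approx0$. The two terms have inner product $\operatorname{tr}(NZ^\top N'Z)\ge0$, so each is $\approx0$. Thus $K_1M\approx0$ and $K_1'M\approx0$. With (S.5), we obtain in turn

$$
\begin{gathered}
D\Sigma\approx MR\Sigma=M-MK_1^\top\approx M,\\
D\Sigma D^\top\approx DM\approx(K_1'-K_1)M\approx0,\\
DK_1\approx M\Sigma^{-1}K_1=MK_1^\top\Sigma^{-1}\approx0.
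\end{gathered}
$$

The first line bounds the first term of $d_*$. The second gives $DD^\top\approx0$, because $0\preceq DD^\top\preceq\kappa D\Sigma D^\top$. The third gives $D(I-A)\approx0$, by (S.7) and $A-\Sigma R=A-I+K_1$. ∎

Below, $\|Z\|_4=\|ZZ^\top\|_F^{1/2}$ is the Schatten 4-norm. It satisfies Hölder's inequality $\|Z_1Z_2\|_F\le\|Z_1\|_4\|Z_2\|_4$.

**Lemma S.6.** *If $\mathcal C\subset\mathcal C_{\rm const}$ and $\gamma=\gamma'=0$, then $\mathcal J(\theta,\theta')\le C\,d_*(\theta,\theta')^2$.*

**Proof:** Replacing $y_t$ by $y_t-y_0$ only shifts $v$, so take $y_0=0$. In this proof, $\simeq$ means Frobenius distance at most $Cd_*$.

Let $\Sigma,\Sigma'$ attain the minimum in $d_*$. Split $M=\Sigma-\Sigma'=M_+-M_-$ into its positive and negative parts. Take $v\sim N(0,M_-)$ under $\theta$, and $v\sim N(0,M_+)$ under $\theta'$.

By the definition of $d_*$, we have $D\Sigma\simeq M$, and $DA^j\simeq D$ for $j\le T$. Also $M^2\simeq D\Sigma^2D^\top\simeq0$. So $\|D\|_4^2$ and $\|M_-\|_4^2$ are at most $Cd_*$.

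Consider the invertible transformation $w_t=y_t-A'y_{t-1}$. Under $\theta'$,

$$
\operatorname{Cov}(w_t,w_s)=M_++1\{t=s\}\Sigma'.
$$

Under $\theta$, with $u_t=v+\varepsilon_t$, we have $w_t=u_t+\sum_{j<t}DA^{t-1-j}u_j$. Expand the covariances. By Hölder's inequality, every term with two or more factors from $\{D,D^\top,M_-\}$ is $\simeq0$. Therefore

$$
\begin{gathered}
\operatorname{Var}(w_t)\simeq M_-+\Sigma=M_++\Sigma',\\
\operatorname{Cov}(w_t,w_s)\simeq M_-+DA^{t-1-s}\Sigma\simeq M_-+M=M_+\qquad(t>s).
\end{gathered}
$$

Both distributions of $(w_1,\dots,w_T)$ are centered, with covariance at least $cI$. The result follows from (S.2). ∎

**Proof of Theorem 3.1:** (i) Take $\varphi$ from Lemma S.1 and decide for $\theta$ when $\varphi(Y)>0$. Apply Lemma S.2 to $\varphi$ under $\theta$, and to $-\varphi$ under $\theta'$. This gives $\mathsf{Err}\le8e^{-c\mathcal J}$. Now use Lemma S.4.

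(ii) Partition $[-\kappa,\kappa]^p$ into at most $n^C$ cubes of side at most $c_1n^{-\kappa}$, for a small constant $c_1$. In each cube that meets $\Theta$, choose a point $\theta^j\in\Theta$.

Call two such cubes $j,l$ *rivals* if $\mathcal J(\theta^j,\theta^l)\ge C_1\log(n/\alpha)$. For each pair of rivals, take $\varphi_{jl}$ from Lemma S.1 and set $\varphi_{lj}=-\varphi_{jl}$. Keep cube $j$ if $\varphi_{jl}(Y)>0$ for all its rivals $l$. Let $\hat\Theta$ be the part of $\Theta$ covered by the kept cubes.

Suppose that the true $\theta$ lies in cube $j$. Let $Y^j$ be generated from $\theta^j$ with the same $v$ and the same shocks, and put $\xi=Y^j-Y$. Then $\|\xi\|\le Cc_1n^{-\kappa}(n^\kappa+\|\varepsilon\|)$, so $\mathbf E\|\xi\|^2\le1$ for small $c_1$. For $\varphi=\varphi_{jl}$, the Hessian bound gives

$$
\varphi(Y^j)\le\varphi(Y)+\tfrac14\|\nabla\varphi(Y)\|^2+\tfrac32\|\xi\|^2,\qquad
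\|\nabla\varphi(Y^j)\|^2\ge\tfrac12\|\nabla\varphi(Y)\|^2-\|\xi\|^2.
$$

Lemma S.1, applied to $Y^j$, then yields

$$
\mathbf E\varphi(Y)\ge\tfrac14\mathbf E\|\nabla\varphi(Y)\|^2+\tfrac{\nu}{64}C_1\log(n/\alpha)-\tfrac52.
$$

By Lemma S.2 and a union bound over $l$, cube $j$ is kept with probability at least $1-\alpha$ if $C_1$ is large enough.

On that event, no rival of $j$ is kept. So every kept cube $l$ has $d(\theta^j,\theta^l)^2\le C\log(n/\alpha)$, by Lemma S.4. The function $d$ is $C\sqrt n$-Lipschitz in each argument, so moving within the two cubes changes it by at most $C$. This proves (3.1).

(iii) Here $\mathbf E_\theta y_ty_t^\top$ is bounded. The chain rule gives

$$
\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\sum_t\mathbf E_\theta\|Dy_{t-1}\|^2\le C\|D\|_F^2.
$$

The testing inequality stated at the start of this note finishes the proof. ∎

**Proof of Corollary 3.1:** Work on the event (3.1). No declaration is false, because $\theta\in\hat\Theta$. For $\theta'\in\hat\Theta$, take the minimizing covariances in $d$. Then

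$$
\|A'-\Sigma_1'\Sigma_1^{-1}A\|_F\le\kappa\,d(\theta,\theta').
$$

Under $\mathcal C_{\rm grp}$, $\Sigma_1'\Sigma_1^{-1}=\operatorname{diag}(\lambda_BI,\lambda_FI)$ with $\lambda_B,\lambda_F\in[\kappa^{-2},\kappa^2]$. For $\theta_k$ in the bank rows, the block containing it has Frobenius norm at least $g_k|\theta_k'-\lambda_B\theta_k|$. The firm rows are similar. This proves (i). Part (ii) follows with a larger constant, since $\lambda_B,\lambda_F\ge\kappa^{-2}$.

Under $\mathcal C_{\rm blk}$ with $L=1$, let $G=G^{FB}$. The upper right block of $\Sigma_1^{-1}A-(\Sigma_1')^{-1}A'$ is

$$
\beta_{FB}\Sigma_{B,1}^{-1}G-\beta_{FB}'(\Sigma_{B,1}')^{-1}G.
$$

If $\beta_{FB}\beta_{FB}'\le0$, its inner product with $G$ is at least $|\beta_{FB}|\,\|G\|_F^2/\kappa$ in absolute value. So $d(\theta,\theta')\ge|\beta_{FB}|\,\|G\|_F/\kappa$, and (3.1) excludes $\theta'$ above the stated threshold. The argument for $\beta_{BF}$ is the same. ∎

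**Proof of Theorem 3.2:** We use an elementary fact. Suppose that a random linear map $\Lambda$ on a fixed $k$-dimensional Euclidean space satisfies $\mathbf E\|\Lambda x\|^2\le C\|x\|^2$ for each $x$. Summing over an orthonormal basis gives $\mathbf E\|\Lambda\|^2\le Ck$. Below, $\xi_1,\dots,\xi_5$ are nonnegative random variables with second moments at most $C$.

(i) Evaluate the ratio in (3.2) at the true $\theta_F$, so that $r_F=\varepsilon_{F,2}-\varepsilon_{F,1}$. Put

$$
\zeta=\varepsilon_{F,2}-(I-A_{FF})\varepsilon_{F,1}.
$$

Under $H_0$, the bank outcomes and $\Delta y_{F,2}-\zeta$ are functions of the bank shocks alone. Hence, for each trial $\theta_B$, we can write $r_B=\bar r-S\zeta$. The vector $\bar r$ is affine in $\theta_B$, with coefficients determined by the bank shocks.

Let $U=S^\top S$. The numerator in (3.2) equals

$$
(S^\top\bar r)^\top r_F+(ar_F-\zeta)^\top Ur_F+a\|S\|_F^2. \tag{S.9}
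$$

By (3.3) and $U\succeq0$,

$$
\mathbf E\,\zeta^\top Ur_F=\operatorname{tr}(U\Sigma_{F,2})+\operatorname{tr}\big(U(I-A_{FF})\Sigma_{F,1}\big)\ge\|S\|_F^2/\kappa.
$$

Also $\mathbf E\,r_F^\top Ur_F\le2\kappa\|S\|_F^2$, and $a(2\kappa+1)\le1/\kappa$. So the last two terms of (S.9) together have nonpositive mean.

As $\theta_B$ varies, $S^\top\bar r$ stays in a space of dimension at most $L(p+1)$ that is determined by the bank shocks. The vector $r_F$ is independent of those shocks. The fact above, applied conditionally, gives

$$
|(S^\top\bar r)^\top r_F|\le\xi_1\|S^\top\bar r\|\quad\text{for all }\theta_B.
$$

The matrices $U$ stay in a fixed space of dimension at most $L^2$. Bounded fourth moments give $\operatorname{Var}(\eta^\top Z\eta)\le C\|Z\|_F^2$. So the same fact gives, for all $U$ in that space,

$$
\|U\zeta\|\le\xi_2\|U\|_F,\qquad
\big|(ar_F-\zeta)^\top Ur_F-\mathbf E(ar_F-\zeta)^\top Ur_F\big|\le\xi_3\|U\|_F.
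$$

Since $S^\top\bar r=S^\top r_B+U\zeta$, expression (S.9) is at most $\xi_1\|S^\top r_B\|+(\xi_1\xi_2+\xi_3)\|U\|_F$. Thus $\mathcal T\le\xi_1+\xi_1\xi_2+\xi_3$. The right side has mean at most a constant $C_0$, and Markov's inequality proves (i).

(ii) Evaluate the ratio at the true $\theta_B$, so that $S=A_{FB}$ and $r_B=\varepsilon_{B,3}-\varepsilon_{B,2}$. As $\theta_F$ varies, $Sr_F$ stays in a space of dimension at most $p+1$ that is determined by $(\varepsilon_1,\varepsilon_{F,2})$. These shocks are independent of $r_B$. So $|r_B^\top Sr_F|\le\xi_4\|Sr_F\|$ for all $\theta_F$. Also $\|S^\top r_B\|\le\xi_5\|S\|_F$.

Put $z=\|Sr_F\|$ and $s=\|S\|_F$. The denominator in (3.2) lies between $z$ and $(z+s)(1+\xi_5+\|S\|)$. Since $z^2+s^2\ge(z+s)^2/2$,

$$
\mathcal T\ge\frac{a\,s}{2(1+\xi_5+\|S\|)}-\xi_4.
$$

With probability at least $1-\alpha$, both $\xi_4$ and $\xi_5$ are at most $C/\alpha$. On this event, the assumed lower bound on $s$ makes the right side exceed $C_0/\alpha$. ∎

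**Proof of Theorem 3.3:** Repeat the proof of Theorem 3.1(i)–(ii) with Lemma S.5 in place of Lemma S.4. The function $d_*$ is also $C\sqrt n$-Lipschitz in each argument.

For the lower bound, an error probability averaged over $v$ is at most its supremum over $v$. Apply the testing inequality to the two Gaussian distributions constructed in Lemma S.6. ∎

**Proof of Corollary 3.2:** Let $\bar G=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}$. Then $\|\bar G\|_F=\sqrt2\|G\|_F$ and $\|\bar G^2\|_F=\sqrt2\|GG^\top\|_F$. At $\theta^{(b)}$, we have $I-A=(1-\rho)I-b\bar G$.

For $\theta'=\theta^{(0)}$, we have $D=b\bar G$. The pair $\Sigma=I$, $\Sigma'=I-D$ obeys the eigenvalue bounds and makes the first term of $d_*$ zero. The other two terms sum to at most $|1-\rho|\,b\|\bar G\|_F+2b^2\|\bar G^2\|_F\le3\omega$.

If $\beta_{FB}'\le0$, then $D$ has the block $(b-\beta_{FB}')G$. So $\|D\|_F\ge b\|G\|_F$ and $\|D\|_4\ge b\|G\|_4$. Hölder's inequality gives

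$$
\|D(I-A)\|_F\ge|1-\rho|\,\|D\|_F-2\|D\|_4^2.
$$

Therefore $3d_*\ge|1-\rho|\,\|D\|_F+\|D\|_4^2\ge\omega$. ∎

**Proof of Theorem 3.4:** All fixed effects have mean zero. A scalar in a block stands for that multiple of the identity. We use (S.4).

(i) Let $R=I/4+b\bar G$, whose eigenvalues lie in $[1/8,3/8]$. Choose

$$
\Sigma_1=\operatorname{diag}(2,1),\quad \Sigma_2=\operatorname{diag}(1,\tfrac54),\quad
\Sigma_1'=\operatorname{diag}(1,2),\quad \Sigma_2'=\operatorname{diag}(\tfrac54,1).
$$

The matrices $V=R^{-1}-\Sigma_1$ and $V'=R^{-1}-\Sigma_1'$ are positive definite. Both specifications give $y_1\sim N(0,R^{-1})$.

The conditional means of $y_2$ are $(A+I-\Sigma_1R)y_1$ and $(A'+I-\Sigma_1'R)y_1$. They agree because

$$
A-A'=\begin{bmatrix}1/4&bG\\-bG^\top&-1/4\end{bmatrix}=(\Sigma_1-\Sigma_1')R.
$$

The conditional covariance $\Sigma_2+\Sigma_1-\Sigma_1R\Sigma_1$ and its primed version both equal $2I-2b\bar G$.

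(ii) Let $q=4/21$ and

$$
\Omega=\begin{bmatrix}5&-2\\-2&5\end{bmatrix},\qquad
\Sigma_t=q^{t-1}\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad
V=\Omega-\Sigma_1=\begin{bmatrix}1&-2\\-2&4\end{bmatrix}\succeq0.
$$

The first coefficient vector has $A=\Sigma_1\Omega^{-1}$. Direct calculation gives $\Sigma_1-\Sigma_1\Omega^{-1}\Sigma_1=qV$. By induction, $V_t=q^tV$, $\Omega_t=q^{t-1}\Omega$ and $K_t=I-A$. A second induction gives $y_t=e_1+\dots+e_t$ and $m_t=(I-A)y_t$.

So $y_t$ has independent $N(0,q^{t-1}\Omega)$ increments. This distribution is unchanged when banks and firms are exchanged. The exchange turns the first coefficient vector into the second.

(iii) The same distribution arises from $A=I$, $v=0$ and $\Sigma_t=q^{t-1}\Omega$. ∎
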